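# Private Almost Everywhere: a Sound Leave-One-Out Test for Auditing Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box audit can show that a mechanism violates differential privacy, but a passed audit usually certifies nothing beyond the datasets that were tried. We show that, when records are sampled independently, a constant number of datasets and their leave-one-out versions yield a certificate. The reason is a local-to-global theorem. If a mechanism satisfies the privacy inequality on neighboring pairs inside a set of datasets of probability $1-\gamma$, then it is within average total variation $O(\gamma)$ of a mechanism that is purely differentially private on *every* dataset, with about twice the privacy parameter. The bound does not depend on the number of records, the record universe, the output space or the data distribution, and the factor two cannot be improved in general. The proof adapts Petridis's proof of Plünnecke's sumset inequality to likelihood functions and combines it with a random sketch of the output space.

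## 1 Introduction

Differential privacy (DP) is a promise about all pairs of neighboring datasets, and programs that claim it often contain errors. Auditing tools look for these errors by running the program. DP-Auditorium, by Kong, Muñoz Medina, Ribero and Syed [1], divides the work between a finder, which proposes neighboring datasets, and a tester, which estimates a divergence between the two output distributions. Its authors stress that the procedure can only refute a claim. They describe as a hard open problem the design of testers that handle very large output spaces, or that explore the space of datasets and confirm a guarantee.

Exact confirmation is impossible, since a program may misbehave on one secret input. The natural substitute is the guarantee used in property testing: on data from the relevant distribution, the program behaves like a truly private mechanism except with small probability. Every bound on attacks against private mechanisms then applies to the program, up to that probability.

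Even this guarantee seems to require a great deal of data. Checking $T$ random datasets shows at best that a fraction $\gamma\approx1/T$ of datasets is bad. A dataset of $n$ records has at least $n$ neighbors, so a bad set of probability about $1/n$ can be adjacent to every dataset. Arguments that treat one record at a time accumulate an error of $n\gamma$, and say nothing until the auditor holds more than $n$ independent datasets.

In this paper we remove the factor $n$.

### 1.1 Contributions

- **A dimension-free local-to-global theorem.** A mechanism that is $\epsilon$-DP on neighboring pairs inside a set of probability $1-\gamma$ is $O(e^{2\epsilon}\gamma/\eta)$-close to a $(2\epsilon+2\eta)$-DP mechanism (Theorem 3.1).
- **Deleting records is a sound dataset search.** It suffices to compare a random dataset with its leave-one-out versions. The auditor crafts no canaries and need not know the data distribution, yet the nearby mechanism is private against all insertions and replacements (Theorem 3.2).
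- **Sound testers.** For fixed privacy parameters, $O(1/\theta)$ datasets certify distance $\theta$ to a private mechanism. With access to likelihoods, the cost is $O(n/\theta)$ queries for any output space. With samples alone, it is nearly linear in $n$ times the number of outputs (Section 4).
- **Limits.** The factor two, the dependence on $\gamma/\eta$ and an assumption on how the data are sampled are all necessary (Section 6).

The nearby private mechanism serves as a simulator in the analysis. It depends on the data distribution, and we do not claim that it can be computed efficiently.

Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 apply them to testers and to dataset search. The longer proofs are in Appendix A.

### 1.2 Related work

**Property testing literature.** Gilbert and McMillan [2] give a sound tester for a fixed pair of datasets and a finite output space. They extend it to random DP [8], which constrains a random neighboring pair. Dixit, Jha, Raskhodnikova and Thakurta [3] use a likelihood oracle and run a Lipschitz tester for each output. They certify *generalized DP*, meaning privacy for neighboring pairs outside an unlikely set. The number of datasets they draw grows with both $n$ and the number of outputs. Generalized DP is exactly the hypothesis of our Theorem 3.1.

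Lipschitz testers on product domains [5, 6, 7] add up violations over the $n$ coordinate directions. Recent black-box auditors [16, 17, 18, 19] improve the statistics for a given pair of datasets.

**Extensions and local notions of privacy.** Borgs, Chayes, Smith and Zadik [4] extend a mechanism from a set $G$ to all datasets at privacy cost $2\epsilon$. They assume the group privacy inequality for *all* pairs in $G$. We assume it only for neighboring pairs, although paths between points of $G$ may leave $G$. Our final normalization step is theirs.

Individual and per-instance DP [9, 10] measure privacy at the realized dataset. Versions that calibrate the mechanism to that dataset admit reconstruction attacks [11], whereas our tests rerun one fixed mechanism on each neighbor. Propose-test-release [12] and privacy wrappers [13] need no assumption on the data, but inspect datasets at distance about $\log(1/\delta)/\epsilon$. We inspect distance one.

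**ML focused testing literature.** One-run audits [14, 15] also place many independent records in one dataset. They produce lower bounds on $\epsilon$, while our goal is an upper bound.

**Techniques.** Lemma 3.3 adapts Petridis's proof of Plünnecke's inequality [20], using a submodular functional of the kind introduced by Hamidoune (see [21]). Lemma A.2 uses a max-stable sketch [22]. To our knowledge, the resulting inequalities are new.

## 2 Preliminaries

**Notation.** We write $\mathcal D$ for a finite set of datasets, $D\sim D'$ for neighbors, $d$ for the graph distance and $\mu$ for the data distribution. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum, and $a_+=a\vee0$.

**Definition 2.1.** We consider three sampling models.

- **(P) Poisson sampling.** Datasets are subsets of a finite population. Each member is included independently, with its own probability. Neighbors differ by adding or removing a member.
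- **(I) Independent records.** Here $\mathcal D=\mathcal Z^n$ for a finite set $\mathcal Z$, and $\mu$ is any product distribution. Neighbors differ in one coordinate.
- **(W) Sampling without replacement.** Here $\mu$ is uniform on the $n$-element subsets of a finite population. Neighbors differ by replacing one member.

As a graph with a measure, (P) is the case $\mathcal Z=\{0,1\}$ of (I).

A mechanism $\mathcal M$ assigns to each dataset a distribution on an arbitrary measurable space $\mathcal X$. Since there are finitely many datasets, these distributions have densities $P_D$ with respect to one probability measure $\nu$. Unmarked integrals are against $\nu$.

**Definition 2.2.** The hockey-stick divergence is $H_\epsilon(P\|Q)=\int(P-e^\epsilon Q)_+$. A mechanism is $(\epsilon,\delta)$-DP if $H_\epsilon(P_D\|P_{D'})\le\delta$ for all $D\sim D'$. It is $\epsilon$-DP if this holds with $\delta=0$.

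**Definition 2.3.** The distance of $\mathcal M$ to privacy is
$$\operatorname{dist}_\epsilon(\mathcal M)=\inf_{\mathcal M'}\ \mathbb E_{D\sim\mu}\operatorname{TV}\big(\mathcal M(D),\mathcal M'(D)\big),$$
where $\mathcal M'$ ranges over mechanisms that are $\epsilon$-DP on all of $\mathcal D$.

The expectation equals the total variation distance between $(D,\mathcal M(D))$ and $(D,\mathcal M'(D))$. It therefore bounds the change in the success probability of any attack, with any side information about $D$.

For a record $i$ of $D$, let $D_{-i}$ be $D$ with that record deleted. In model (I), position $i$ is left blank. When discussing leave-one-out tests, we assume that $\mathcal M$ accepts these inputs.

**Definition 2.4.** The leave-one-out divergence at $D$ is $L_\epsilon(D)=\min\{1,L^-(D)+L^+(D)\}$, where
$$L^-(D)=\int\max_i\,(P_D-e^\epsilon P_{D_{-i}})_+,\qquad L^+(D)=\int\max_i\,(P_{D_{-i}}-e^\epsilon P_D)_+ .$$
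Both terms are zero if $D$ is empty. We write $\bar L_\epsilon=\mathbb E_\mu L_\epsilon(D)$.

Bounding each maximum by a sum gives
$$L_\epsilon(D)\le\sum_i\big[H_\epsilon(P_D\|P_{D_{-i}})+H_\epsilon(P_{D_{-i}}\|P_D)\big].\tag{1}$$
Because of the truncation at one, a dataset on which all $n$ comparisons fail is charged only once.

## 3 Testing Framework

Algorithm 1 has the two-step form of [1]. Its finder draws a dataset and deletes each record in turn.

> **Algorithm 1: Leave-one-out audit**
>
> **Inputs:** mechanism $\mathcal M$, trial count $T$, a test for a pair of distributions.
>
> 1. Draw $D^1,\dots,D^T$ independently from $\mu$.
> 2. For each $t$ and each record $i$ of $D^t$, run the pair test on $\mathcal M(D^t)$ and $\mathcal M(D^t_{-i})$.
> 3. Reject if some pair is flagged. Otherwise accept.

The results of this section explain what acceptance implies. Throughout, $\epsilon\ge0$ and $C=16000$. We have not optimized this constant.

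### 3.1 Privacy on most datasets

**Theorem 3.1.** *Let $0<\eta\le1$, and let $G\subseteq\mathcal D$ satisfy $\mu(G)\ge1-\gamma$. Suppose that $H_\epsilon(P_D\|P_{D'})\le\delta$ whenever $D\sim D'$ and both lie in $G$.*

*(a) If $\delta=0$, then in all three models*
$$\operatorname{dist}_{2\epsilon+2\eta}(\mathcal M)\le Ce^{2\epsilon}\,\gamma/\eta .$$

*(b) For any $\delta$, in models (I) and (W),*
$$\operatorname{dist}_{4\epsilon+2\eta}(\mathcal M)\le 2Ce^{4\epsilon}(\gamma+2n\delta)/\eta .$$

Nothing is assumed about the shape of $G$ or about $\mathcal M$ outside it. Part (b) separates two kinds of failure. The probability $\delta$ of a bad output is paid $n$ times, which is unavoidable, but the probability $\gamma$ of a bad dataset is paid once.

Part (b) also covers Rényi DP, since a Rényi divergence of order $\alpha$ at most $\rho$ gives $H_\epsilon\le\delta$ for $\epsilon=\rho+\log(1/\delta)/(\alpha-1)$ [24].

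### 3.2 Leave-one-out privacy

**Theorem 3.2.** *(a) In model (P), for every $\eta>0$, there are a $(2\epsilon+2\eta)$-DP mechanism $\mathcal M'$ and a function $r\ge0$ such that*
$$\operatorname{TV}(\mathcal M(D),\mathcal M'(D))\le L_\epsilon(D)+r(D)\ \text{ for all }D,\qquad \mathbb E_\mu r\le\frac{6e^\epsilon\bar L_\epsilon}{e^\eta-1}.$$
*In particular, $\operatorname{dist}_{2\epsilon+2\eta}(\mathcal M)\le7e^\epsilon\bar L_\epsilon/\eta$ for $\eta\le1$.*

*(b) In models (I) and (W), for $0<\eta\le1$,*
$$\operatorname{dist}_{4\epsilon+2\eta}(\mathcal M)\le2Ce^{4\epsilon}\bar L_\epsilon/\eta .$$

A replacement is a deletion followed by an insertion, so the parameter $\epsilon$ for deletions corresponds to $2\epsilon$ for replacements. Both parts therefore lose the same factor of two.

### 3.3 The underlying inequality

For $g:\mathcal D\to[0,\infty)$, define the one-step envelope
$$N_\epsilon g(D)=g(D)\vee e^{-\epsilon}\max_{D'\sim D}g(D').$$
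Call $g$ *$\epsilon$-smooth* if $N_\epsilon g=g$. A mechanism is $\epsilon$-DP exactly when $D\mapsto P_D(y)$ is $\epsilon$-smooth for almost every $y$.

**Lemma 3.3.** *In all three models, for every $g\ge0$ and $\eta>0$, there is an $(\epsilon+\eta)$-smooth function $F$ with*
$$\mathbb E_\mu|F-g|\le\frac{2}{e^\eta-1}\,\mathbb E_\mu(N_\epsilon g-g).$$
*One can choose $F$ as a Borel function of $g$.*

Simply iterating the envelope does not prove this, because the second step can add far more mass than the first. The same difficulty arises for sumsets. Plünnecke's inequality overcomes it by passing to a subset whose growth is controlled at every step. We pass to a function below $g$ with the analogous property.

There is a second difficulty. A bad dataset can have $n$ good neighbors with unrelated outputs, so its envelope, integrated over outputs, can have mass of order $n$. The next theorem shows that this mass may be truncated at one. A *submechanism* of $\mathcal M$ is a family of measurable functions $0\le p_D\le P_D$. We apply $N_\epsilon$ to it separately at each output.

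**Theorem 3.4.** *For a submechanism $p$, let*
$$\Delta(D)=\min\Big\{1,\ \int(P_D-p_D)+\int\big((N_\epsilon p)_D-p_D\big)\Big\}.$$
*In all three models, for $0<\eta\le1$,*
$$\operatorname{dist}_{2\epsilon+2\eta}(\mathcal M)\le Ce^{2\epsilon}\,\mathbb E_\mu\Delta/\eta .$$

## 4 Implementations of the Framework

Fix $0<\eta\le1$, a tolerance $\theta\in(0,1)$ and a failure probability $\beta\in(0,1)$. Set
$$(\epsilon^*,K)=\begin{cases}(2\epsilon+2\eta,\ 7e^\epsilon/\eta)&\text{in model (P)},\\ (4\epsilon+2\eta,\ 2Ce^{4\epsilon}/\eta)&\text{in models (I) and (W)}.\end{cases}\tag{2}$$
Theorem 3.2 says that $\operatorname{dist}_{\epsilon^*}(\mathcal M)\le K\bar L_\epsilon$. In this section, the claim under audit is $\epsilon$-DP for adding or removing a record.

### 4.1 Likelihood tester

Suppose that the auditor can run $\mathcal M$ and, as in [3], evaluate its densities. To test a pair $(P,Q)$, draw fresh samples $y\sim P$ and $y'\sim Q$. Flag the pair if $P(y)>e^\epsilon Q(y)$ or $Q(y')>e^\epsilon P(y')$.

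**Theorem 4.1.** *With this test and $T=\lceil2K\log(1/\beta)/\theta\rceil$, Algorithm 1 accepts a correct claim with probability one. If $\operatorname{dist}_{\epsilon^*}(\mathcal M)>\theta$, it rejects with probability at least $1-\beta$. It uses two runs and four density evaluations per record.*

*Proof.* A correct claim is flagged with probability zero. In general, the two checks succeed with probabilities at least $H_\epsilon(P\|Q)$ and $H_\epsilon(Q\|P)$. By independence and (1), a trial at $D$ raises a flag with probability at least $1-e^{-L_\epsilon(D)}\ge L_\epsilon(D)/2$. If the distance exceeds $\theta$, then $\bar L_\epsilon>\theta/K$. The acceptance probability is then at most $(1-\theta/(2K))^T\le\beta$. ∎

The cost does not depend on the output space, which may be continuous or exponentially large.

### 4.2 Histogram tester

Suppose now that there are $k$ outputs and that the auditor can only run $\mathcal M$. Let $\mathcal M^\circ$ replace the output of $\mathcal M$ by a uniform one with probability $\theta/2$. Estimate the histogram of $\mathcal M^\circ$ on each of the $J=\sum_t(|D^t|+1)$ queried datasets. Flag a pair if the two frequencies of some output differ by a factor greater than $e^{\epsilon+\eta/2}$.

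**Theorem 4.2.** *Define $(\epsilon^*,K)$ by (2) with $\epsilon+\eta$ in place of $\epsilon$. Take $T=\lceil2K\log(2/\beta)/\theta\rceil$ and $O\big(k\log(2kJ/\beta)/(\theta\eta^2)\big)$ runs per histogram. Algorithm 1 accepts a correct claim with probability at least $1-\beta$. If $\operatorname{dist}_{\epsilon^*}(\mathcal M)>\theta$, it rejects with probability at least $1-\beta$.*

*Proof.* Every output of $\mathcal M^\circ$ has probability at least $\theta/(2k)$. By the multiplicative Chernoff bound, all $kJ$ frequencies are accurate within a factor $e^{\eta/4}$, except with probability $\beta/2$. Assume that they are. If the claim holds for $\mathcal M$, it holds for $\mathcal M^\circ$, and no pair is flagged.

If $\operatorname{dist}_{\epsilon^*}(\mathcal M)>\theta$, then $\operatorname{dist}_{\epsilon^*}(\mathcal M^\circ)>\theta/2$. So $\mathcal M^\circ$ has $L_{\epsilon+\eta}(D)>0$ with probability greater than $\theta/(2K)$. Except with probability $\beta/2$, some trial draws such a dataset. There a true ratio exceeds $e^{\epsilon+\eta}$, so its estimate exceeds $e^{\epsilon+\eta/2}$. ∎

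A dependence on $k$ is to be expected with samples alone. Sound testing of approximate DP needs $k^{1-o(1)}$ runs even for one pair [2].

## 5 Dataset Search

Both testers use a number of datasets that is independent of $n$. It matters that all deletions from each dataset are checked. A mechanism that publishes its first record fails only a $1/n$ fraction of the comparisons, so pairing each dataset with one random neighbor would require $\Omega(n)$ datasets.

A curator may hold just one dataset. Theorem 3.2(a) still gives a guarantee, with no assumption on how often the check passes.

**Corollary 5.1.** *In model (P), let $\mathcal M$ be any mechanism and let $\theta>0$. There is an $\epsilon'$-DP mechanism $\mathcal M'$, with $\epsilon'=2\epsilon+2\log(1+6e^\epsilon/\theta)$, such that*
$$\mathbb E_\mu\big[\mathbf 1\{L_\epsilon(D)=0\}\operatorname{TV}(\mathcal M(D),\mathcal M'(D))\big]\le\theta .$$

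*Proof.* Take $e^\eta=1+6e^\epsilon/\theta$ and use $\bar L_\epsilon\le1$. ∎

Thus it is unlikely that the dataset at hand passes the check while the release departs from that of a private mechanism.

The logarithm is needed. Take a population of two members, each included with probability $1/2$, and report whether $D$ is empty. The empty and full datasets both pass with $\epsilon=0$. The errors of an $\epsilon'$-DP mechanism on them sum to at least $e^{-2\epsilon'}$, which forces $\theta\ge e^{-2\epsilon'}/4$.

The theorem also applies to algorithms that were not designed for worst-case privacy.

**Corollary 5.2.** *In model (P), let $0<\eta\le1$.*

*(a) Suppose that, with probability $1-\gamma$, the output of a deterministic algorithm is unchanged by every single deletion. Then some $2\eta$-DP algorithm returns the same output with probability at least $1-7\gamma/\eta$.*

*(b) Let $s,\epsilon>0$, and suppose that $\max_i|f(D)-f(D_{-i})|\le s$ with probability $1-\gamma$. Then $f(D)+\mathrm{Laplace}(s/\epsilon)$ is within distance $7e^\epsilon\gamma/\eta$ of a $(2\epsilon+2\eta)$-DP mechanism.*

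*Proof.* We have $\bar L_0\le\gamma$ in (a) and $\bar L_\epsilon\le\gamma$ in (b). Apply Theorem 3.2(a). ∎

## 6 Limits of the Guarantee

**Proposition 6.1.** *The following hold in the setting of Theorem 3.1.*

*(a) **The factor two.** Let $\epsilon'<\epsilon+2\log\cosh(\epsilon/2)$, a threshold that exceeds $2\epsilon-\log4$. There are instances with $\delta=0$ and $\gamma\to0$ for which $\operatorname{dist}_{\epsilon'}(\mathcal M)$ stays bounded away from zero.*

*(b) **The factor $1/\eta$.** For even $n$ and $n^{-1/2}\le\eta\le1/4$, there is an instance with $\epsilon=\delta=0$, $\gamma=\Theta(n^{-1/2})$ and $\operatorname{dist}_{2\eta}(\mathcal M)=\Omega(\gamma/\eta)$.*

*(c) **The term $n\delta$.** There is a $(0,\delta)$-DP mechanism on uniform records with $\operatorname{dist}_{\epsilon'}(\mathcal M)\ge1-(1-\delta)^n-ne^{\epsilon'}/|\mathcal Z|$ for every $\epsilon'$.*

*(d) **Independence.** If the records are only $(n-1)$-wise independent, one can have $\epsilon=\delta=\gamma=0$ and $\operatorname{dist}_{\epsilon'}(\mathcal M)\ge1-e^{\epsilon'}/n$ for every $\epsilon'$.*

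## 7 Conclusion

For sampled data, privacy at distance one from most datasets implies closeness to a mechanism that is private everywhere, with no loss in the number of records. This gives the dataset search of [1] a sound instantiation: draw a few datasets and delete each record once.

Two questions remain open. One is the best privacy factor for small $\epsilon$, where Proposition 6.1(a) leaves a gap. The other is whether a single approximately private simulator can serve all data distributions at once.

## References

[1] W. Kong, A. Muñoz Medina, M. Ribero, U. Syed. DP-Auditorium: a large scale library for auditing differential privacy. arXiv:2307.05608.

[2] A. Gilbert, A. McMillan. Property testing for differential privacy. Allerton, 2018.

[3] K. Dixit, M. Jha, S. Raskhodnikova, A. Thakurta. Testing the Lipschitz property over product distributions with applications to data privacy. TCC, 2013.

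[4] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.

[5] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM J. Comput., 2013.

[6] P. Berman, S. Raskhodnikova, G. Yaroslavtsev. $L_p$-testing. STOC, 2014.

[7] D. Chakrabarty, K. Dixit, M. Jha, C. Seshadhri. Property testing on product distributions: optimal testers for bounded derivative properties. SODA, 2015.

[8] R. Hall, A. Rinaldo, L. Wasserman. Random differential privacy. J. Privacy and Confidentiality, 4(2).

[9] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, D. Megías. Individual differential privacy. IEEE Trans. Inf. Forensics Secur., 2017.

[10] Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality, 2019.

[11] P. Protivash et al. Reconstruction attacks on aggressive relaxations of differential privacy. arXiv:2209.03905.

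[12] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[13] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.

[14] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[15] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[16] M. Ribero, A. Schrab, A. Gretton. Regularized $f$-divergence kernel tests. arXiv:2601.19755.

[17] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518.

[18] K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774.

[19] A. Koskela. $f$-Differential privacy auditing without distributional assumptions. arXiv:2612.15603.

[20] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. Combinatorica, 2012.

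[21] T. Tao. Noncommutative sets of small doubling. European J. Combin., 2013.

[22] S. Stoev, M. Hadjieleftheriou, G. Kollios, M. Taqqu. Norm, point, and distance estimation over multiple signals using max-stable distributions. ICDE, 2007.

[23] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[24] I. Mironov. Rényi differential privacy. CSF, 2017.

## A Additional lemmas and proofs

We write $N=N_\epsilon$ unless another subscript is shown.

### A.1 Proof of Lemma 3.3

**Uniform measures.** First consider model (W), or model (I) with $\mu$ uniform. A *move* exchanges two members of the population in (W), or two symbols in one fixed coordinate in (I). Each move is a graph automorphism that preserves $\mu$ and displaces every dataset by at most one. Any two neighbors are exchanged by some move.

Composing moves along a shortest path gives, for each pair $(D,D')$, a measure-preserving automorphism $\sigma_{D,D'}$. It sends $D$ to $D'$ and displaces every dataset by at most $d(D,D')$.

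Let $\kappa=(e^\eta-1)/2$ and, for $h\ge0$, define
$$\Phi(h)=\mathbb E_\mu Nh-(1+\kappa)\,\mathbb E_\mu h .$$
We have $N(u\vee h)=Nu\vee Nh$ and $N(u\wedge h)\le Nu\wedge Nh$. Hence
$$\Phi(u\vee h)+\Phi(u\wedge h)\le\Phi(u)+\Phi(h).$$
Call $h$ *minimal* if $\Phi(h)\le\Phi(h')$ for all $0\le h'\le h$. For minimal $h$ and any $u\ge0$, the last inequality gives
$$\Phi(u\vee h)\le\Phi(u).\tag{3}$$

Let $f$ minimize $\Phi$ over the compact set $\{0\le f\le g\}$. Then $f$ is minimal and $\Phi(f)\le\Phi(g)$. Since $\Phi$ is positively homogeneous and invariant under moves, each function
$$f_{D,D'}=e^{-(\epsilon+\eta)d(D,D')}\,f\circ\sigma_{D,D'}$$
is also minimal. Define
$$F(D)=\max_{D'}e^{-(\epsilon+\eta)d(D,D')}f(D').$$
By the triangle inequality, $F$ is $(\epsilon+\eta)$-smooth, and clearly $F\ge f$.

The displacement bound gives $f_{D,D'}\le F$ everywhere. Evaluating $f_{D,D'}$ at $D$ shows that $F$ is the pointwise maximum of these functions. Starting from $f$ and applying (3) to them one at a time, we obtain
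$$\Phi(F)\le\Phi(f)\le\Phi(g).\tag{4}$$

Suppose that $F(D)>f(D)$. Then the maximum defining $F(D)$ is attained at some $D'\ne D$. A neighbor $D''$ of $D$ that is one step closer to $D'$ has $F(D'')\ge e^{\epsilon+\eta}F(D)$, so $NF(D)\ge e^\eta F(D)$. It follows that $NF-F\ge2\kappa(F-f)$ at every dataset. By (4),
$$\begin{aligned}\mathbb E_\mu(Ng-g)&\ge\mathbb E_\mu(NF-F)+\kappa\,\mathbb E_\mu(g-F)\\&\ge\kappa\,\mathbb E_\mu(F-f)+\kappa\,\mathbb E_\mu(g-f)\ \ge\ \kappa\,\mathbb E_\mu|F-g|.\end{aligned}$$

**General product measures.** Suppose that all marginal probabilities are positive multiples of $1/q$. Choose coordinatewise surjections $\pi:[q]^n\to\mathcal Z^n$ that carry the uniform measure to $\mu$. Then $N(g\circ\pi)=(Ng)\circ\pi$. Apply the uniform case to $g\circ\pi$ to obtain $\tilde F$, and let $F(D)$ be the average of $\tilde F$ on $\pi^{-1}(D)$.

Uniform points in the fibers of two neighbors can be coupled to differ in one coordinate, so $F$ is $(\epsilon+\eta)$-smooth. Jensen's inequality preserves the error bound.

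An arbitrary product measure is a limit of such measures. The corresponding functions $F$ are bounded at a dataset of positive limiting mass, and hence everywhere by smoothness. A subsequential limit satisfies the lemma. This covers (I) and (P).

**Measurability.** The $(\epsilon+\eta)$-smooth functions form a closed convex cone. For $t>0$, the minimizer of $\mathbb E_\mu|F-g|+t\sum_DF(D)^2$ on this cone is unique and continuous in $g$. As $t\downarrow0$, it converges to the minimizer of $\mathbb E_\mu|F-g|$ with least Euclidean norm. That choice is therefore Borel. ∎

### A.2 Normalization

**Lemma A.1.** *Let $p$ be a submechanism, and put $m(D)=\int p_D$ and $\Gamma=\mathbb E_\mu\int((Np)_D-p_D)$. For every $\eta>0$, there are a $(2\epsilon+2\eta)$-DP mechanism $\mathcal M'$ and a function $r\ge0$ with*
$$\operatorname{TV}(\mathcal M(D),\mathcal M'(D))\le1-m(D)+r(D),\qquad\mathbb E_\mu r\le\frac{2\Gamma}{e^\eta-1}.$$

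*Proof.* Apply Lemma 3.3 to $D\mapsto p_D(y)$ for each $y$, obtaining $F_D(y)$. Set $r(D)=\int|F_D-p_D|$. Integrating the lemma over $y$ gives the bound on $\mathbb E_\mu r$.

The function $Z(D)=\int F_D$ is $(\epsilon+\eta)$-smooth and has finite mean. It is therefore finite, and either everywhere positive or identically zero. In the second case $r=m$, and any constant mechanism works.

In the first case, let $\mathcal M'(D)$ have density $F_D/Z(D)$. This mechanism is $(2\epsilon+2\eta)$-DP. Fix $D$ and write $a=\int(p_D-F_D)_+$ and $b=\int(F_D-p_D)_+$. Then $Z(D)\le1+b$, so
$$\int P_D\wedge\frac{F_D}{Z(D)}\ \ge\ \frac{\int p_D\wedge F_D}{1+b}\ =\ \frac{m(D)-a}{1+b}\ \ge\ m(D)-a-b .$$
Since $a+b=r(D)$, the claim follows. ∎

### A.3 Bounding the envelope at every dataset

**Lemma A.2.** *Let $p$ and $\Delta$ be as in Theorem 3.4. Put $\gamma=\mathbb E_\mu\Delta$ and $A=576e^{2\epsilon}$. There is a submechanism $p'\le p$ such that*
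$$\mathbb E_\mu\int(p_D-p'_D)\le8A\gamma\qquad\text{and}\qquad\int(Np')_D\le A\ \text{ for every }D.$$

*Proof.* Let $\lambda=1/A$ and $\tau=32\lambda=1/(18e^{2\epsilon})$. Let $\omega$ be the product of $\nu$ and Lebesgue measure on $\mathcal X\times(0,\infty)$, and let $\Pi$ be a Poisson process of intensity $\lambda\omega$. We use the Mecke formula [23, Theorem 4.1]: for measurable $h\ge0$,
$$\mathbb E\sum_{\xi\in\Pi}h(\xi,\Pi)=\lambda\int\mathbb E\,h(\xi,\Pi+\xi)\,d\omega(\xi),$$
where $\Pi+\xi$ is $\Pi$ with the point $\xi$ added.

**Step 1: sketch the mechanism by one bounded function.** For integrable $h\ge0$ on $\mathcal X$, put
$$s(h)=1\wedge\sup_{(y,u)\in\Pi}h(y)/u .$$
For $0<t<1$,
$$\Pr[s(h)>t]=1-\exp\Big(-\frac\lambda t\int h\Big).\tag{5}$$
Thus $\mathbb E\,s(h)=\psi(\int h)$, where $\psi(a)=\int_0^1(1-e^{-\lambda a/t})\,dt$. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi\le1$.

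Let $g_\Pi(D)=s(p_D)$. Then $Ng_\Pi(D)\le s((Np)_D)$. Fix $D$ and write $m=\int p_D$ and $v=\int((Np)_D-p_D)$. By concavity, reading $0/0$ as $0$,
$$\mathbb E\,(Ng_\Pi-g_\Pi)(D)\le\psi(m+v)-\psi(m)\le\frac{v}{m+v}\le\Delta(D).$$
The last step uses $(1-m+v)(m+v)=v+v^2+m(1-m)\ge v$.

Apply Lemma 3.3 to $g_\Pi$ with $e^\eta=3$. We obtain a function $F_\Pi$ whose values at neighbors differ by a factor of at most $3e^\epsilon$. The error $\mathrm{err}(D)=\mathbb E|F_\Pi(D)-g_\Pi(D)|$ satisfies $\mathbb E_\mu\mathrm{err}\le\gamma$.

**Step 2: discard points that the smoothed sketch ignores.** Let $U_D=\{(y,u):u\le p_D(y)\}$, so that $\omega(U_D)\le1$. For $\xi\in U_D$, define
$$b_D(\xi)=\Pr\big[\Pi(U_D)=0\text{ and }F_{\Pi+\xi}(D)<1/2\big].$$
If $\Pi$ has a point in $U_D$, then $g_\Pi(D)=1$. The Mecke formula and Markov's inequality give
$$\lambda\int_{U_D}b_D\,d\omega=\Pr\big[\Pi(U_D)=1\text{ and }F_\Pi(D)<1/2\big]\le2\,\mathrm{err}(D).$$
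Let $W_D=\{\xi\in U_D:b_D(\xi)\le1/4\}$. Then
$$\omega(U_D\setminus W_D)\le8A\,\mathrm{err}(D).\tag{6}$$
Since $\Pr[\Pi(U_D)>0]\le\lambda\le1/4$, every $\xi\in W_D$ satisfies
$$\Pr[F_{\Pi+\xi}(D)\ge1/2]\ge1/2.\tag{7}$$

**Step 3: control balls of radius two.** Let $S_D=\bigcup_{d(D,D')\le2}W_{D'}$. We claim that
$$\mathrm{err}(D)<\lambda\quad\Longrightarrow\quad\omega(S_D)<A.\tag{8}$$
Suppose that $\omega(S_D)\ge A$. By cutting at a suitable value of $u$, choose $S\subseteq S_D$ with $\omega(S)=A$. Then $\Pi(S)$ is Poisson with mean $1$ and second moment $2$.

We have $\tau=\tfrac12(3e^\epsilon)^{-2}$. So (7) and smoothness give $\Pr[F_{\Pi+\xi}(D)\ge\tau]\ge1/2$ for every $\xi\in S$. By the Mecke formula and Cauchy–Schwarz,
$$\tfrac12\le\mathbb E\big[\Pi(S)\,\mathbf 1\{F_\Pi(D)\ge\tau\}\big]\le\sqrt{2\Pr[F_\Pi(D)\ge\tau]} .$$
Hence $\Pr[F_\Pi(D)\ge\tau]\ge1/8$. On the other hand, (5) gives $\Pr[g_\Pi(D)>\tau/2]\le2\lambda/\tau=1/16$. Therefore $\mathrm{err}(D)\ge(\tau/2)/16=\lambda$, which proves (8).

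**Step 4: define the submechanism.** If $\mathrm{err}(D)<\lambda$, let $p'_D(y)$ be the Lebesgue measure of $\{u:(y,u)\in W_D\}$. Otherwise let $p'_D=0$. Then $p'\le p$.

The mass lost at $D$ is at most $8A\,\mathrm{err}(D)$. In the first case this is (6), and in the second it holds because $A\,\mathrm{err}(D)\ge1$. Averaging over $D$ gives the first conclusion.

For the second, fix any dataset $D_0$. If $p'$ vanishes on the ball of radius one about $D_0$, then $(Np')_{D_0}=0$. Otherwise this ball contains some $D$ with $\mathrm{err}(D)<\lambda$, and lies inside the ball of radius two about $D$. By (8),
$$\int(Np')_{D_0}\le\int\max_{d(D,D')\le2}p'_{D'}\le\omega(S_D)<A.\qquad∎$$

### A.4 Proof of Theorem 3.4

Take $p'$, $\gamma$ and $A$ from Lemma A.2, and let $w(D)=\int(p_D-p'_D)$. If $\Delta(D)<1$, then $Np'\le Np$ gives
$$\int\big((Np')_D-p'_D\big)\le\Delta(D)+w(D).$$
If $\Delta(D)=1$, the left side is at most $A=A\Delta(D)$. Its mean is therefore at most $9A\gamma$.

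Also $1-\int p'_D\le\Delta(D)+w(D)$, which has mean at most $9A\gamma$. Lemma A.1 applied to $p'$ gives
$$\operatorname{dist}_{2\epsilon+2\eta}(\mathcal M)\le9A\gamma+\frac{18A\gamma}{e^\eta-1}\le\frac{27A\gamma}{\eta}\le\frac{Ce^{2\epsilon}\gamma}{\eta}.\qquad∎$$

### A.5 Proof of Theorem 3.2

Let $q_D=P_D\wedge e^\epsilon\min_iP_{D_{-i}}$, with $q_D=P_D$ for empty $D$. Then $\int q_D=1-L^-(D)$.

**(a)** Let $G=\{D:L_\epsilon(D)<1\}$ and $p_D=\mathbf 1_G(D)\,q_D$. Then $1-\int p_D\le L_\epsilon(D)$ for every $D$. If $D'$ is obtained by adding a record to $D$, then $e^{-\epsilon}p_{D'}\le P_D$ by the definition of $q_{D'}$. Consequently
$$(Np)_D\le P_D\vee e^{-\epsilon}\max_ip_{D_{-i}}.\tag{9}$$
For $D\in G$, the right side has integral at most $1+L^+(D)$. Thus $\int((Np)_D-p_D)\le L_\epsilon(D)$.

Now let $D\notin G$. If no $D_{-i}$ lies in $G$, the right side of (9) has integral one. Otherwise fix $j$ with $B=D_{-j}\in G$. For $i\ne j$, deleting $j$ from $D_{-i}$ gives $B_{-i}$, so $e^{-\epsilon}p_{D_{-i}}\le P_{B_{-i}}$. Therefore
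$$\int e^{-\epsilon}\max_ip_{D_{-i}}\le\int\Big(e^\epsilon P_B\vee\max_{i\ne j}P_{B_{-i}}\Big)=e^\epsilon+L^+(B)\le e^\epsilon+1 .$$
It follows that $\int(Np)_D\le e^\epsilon+2\le3e^\epsilon L_\epsilon(D)$.

Hence $\Gamma\le3e^\epsilon\bar L_\epsilon$, and Lemma A.1 gives the claim.

**(b)** If a neighbor $D'$ replaces record $i$ of $D$, then $D_{-i}$ is also a leave-one-out version of $D'$. So $e^{-2\epsilon}q_{D'}\le e^{-\epsilon}P_{D_{-i}}$, and $\int(N_{2\epsilon}q)_D\le1+L^+(D)$. Apply Theorem 3.4 to $q$ with parameter $2\epsilon$, noting that
$$\Delta(D)\le\min\{1,2L^-(D)+L^+(D)\}\le2L_\epsilon(D).\qquad∎$$

### A.6 Proof of Theorem 3.1

**(a)** Let $p_D=\mathbf 1_G(D)P_D$. For $D\in G$, the hypothesis gives $(Np)_D=P_D$ almost everywhere, so $\Delta(D)=0$. Thus $\mathbb E_\mu\Delta\le\gamma$, and Theorem 3.4 applies.

**(b)** The distance to privacy involves only datasets of size $n$, so we may define $\mathcal M$ on leave-one-out inputs as we wish. If such an input has a completion in $G$, fix one and use its output distribution. Otherwise use any distribution.

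For $D\in G$, the chosen completion of $D_{-i}$ is either $D$ or a neighbor of $D$ in $G$. By (1), $L_\epsilon(D)\le2n\delta$. Hence $\bar L_\epsilon\le\gamma+2n\delta$, and Theorem 3.2(b) applies. ∎

### A.7 Proof of Proposition 6.1

**(a)** Let $\mu$ be uniform on $[q]^2$, let $\mathcal X=\{0,1\}^q$ and put $c=\cosh^2(\epsilon/2)$. For $a\ne b$, define the probability mass function
$$P_{(a,b)}(y)=2^{-q}e^{\epsilon(y_a-y_b)}/c .$$
Use the uniform distribution when $a=b$. The hypothesis of Theorem 3.1 holds on $G=\{a\ne b\}$, with $\delta=0$ and $\gamma=1/q$.

Let $Q$ be an $\epsilon'$-DP mechanism at distance $\theta$ from this one. Suppose that both symbols occur at least $q/3$ times in $y$. Then $(a,a)$ has at least $q/3$ neighbors $D$ with $P_D(y)=2^{-q}e^{-\epsilon}/c$. These are the pairs $(a,b)$ with $y_b=1$ if $y_a=0$, and the pairs $(b,a)$ with $y_b=0$ if $y_a=1$. Averaging the privacy inequality over them gives
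$$e^{-\epsilon'}Q_{(a,a)}(y)\le\frac{2^{-q}e^{-\epsilon}}{c}+\frac3q\sum_{D\sim(a,a)}|Q_D(y)-P_D(y)|.$$
The remaining strings are an $o(1)$ fraction of $\mathcal X$. For them, averaging over all neighbors gives the same bound with $e^{\epsilon}$ in place of $e^{-\epsilon}$.

Sum over $y$ and average over $a$. Each dataset in $G$ has two diagonal neighbors, so
$$e^{-\epsilon'}\le e^{-\epsilon}/c+12\theta+o(1).$$
This bounds $\theta$ away from zero when $\epsilon'<\epsilon+\log c$. Finally, $c>e^\epsilon/4$.

**(b)** Let $\mathcal M$ be the majority of $n$ uniform bits, and let $G$ omit the middle layer. For $1\le j\le1/(4\eta)$, the containment graph between layers $n/2-j$ and $n/2+j$ is regular, so it has a perfect matching.

Matched datasets are at distance $2j$ and have different majorities. The errors of a $2\eta$-DP mechanism on them therefore sum to at least $e^{-4\eta j}\ge1/e$. There are $\Omega(1/\eta)$ such layers, each of mass $\Theta(n^{-1/2})$.

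**(c)** Publish each record independently with probability $\delta$, and a blank otherwise. Some record is reported correctly with probability $1-(1-\delta)^n$. An $\epsilon'$-DP mechanism reports a given uniform record correctly with probability at most $e^{\epsilon'}/|\mathcal Z|$. A union bound finishes the proof.

**(d)** Let $\mu$ be uniform on the set $G$ of binary strings of even weight, and let $\mathcal M(D)=D$. The set $G$ contains no neighboring pair. For an $\epsilon'$-DP mechanism $\mathcal M'$ and a string $B$ of odd weight,
$$1\ge\sum_{D\sim B}\Pr[\mathcal M'(B)=D]\ge e^{-\epsilon'}\sum_{D\sim B}\Pr[\mathcal M'(D)=D].$$
Averaging over $B$ gives $\Pr_{D\sim\mu}[\mathcal M'(D)=D]\le e^{\epsilon'}/n$. ∎
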